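# Free-Field Bases Are Optimal for Decomposed Convolutional Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A DCFNet expands every convolutional filter in $K$ pre-fixed bases and learns only the coefficients. This paper asks which bases best reproduce a convolutional layer whose filters have bounded Fourier-Bessel (FB) norm. The leading FB bases are optimal for approximating the filters in $L^2$, but we show that they are far from optimal for approximating the layer. Their worst-case error has order $K^{-1/2}$, whereas $K$ independent samples of a truncated Gaussian free field attain $K^{-1}$, and no bases do better. More generally, Gaussian bases with power spectrum $|\xi|^{-2s}$ have error of exact order $K^{-(1+\min(s,1/s))/2}$, so white noise and FB bases are the two worst ends of one family. A single draw of free-field bases serves all networks in the class, at every width, and the approximating networks remain stable to deformations. Under the same stability condition, FB networks cannot reach this rate at any width or depth.

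## 1. Introduction

The filters of a convolutional neural network (CNN) can be described by far fewer numbers than their pixel values. In the DCFNet of Qiu, Cheng, Calderbank and Sapiro (2018), all filters are combinations of $K$ bases chosen before training. Qiu et al. recommend the leading Fourier-Bessel (FB) bases, and prove deformation stability when a weighted norm $\|\cdot\|_{FB}$ of the coefficients is bounded. They also observe that white-noise bases work unexpectedly well.

This paper asks which $K$ bases are best for the class of networks singled out by that theory. The answer appears to be classical. The FB norm is the Dirichlet norm, FB bases are the Dirichlet eigenfunctions of the disk, and these are optimal for approximation in $L^2$. However, the change in the output of a layer is governed by the operator norm of the convolution. For that norm the answer is different.

We study random bases whose power spectrum decays like $|\xi|^{-2s}$. The value $s=0$ gives white noise, $s=1$ gives the Gaussian free field, and $s\to\infty$ gives the leading FB bases. Table 1 lists the errors we prove. To reach accuracy $\epsilon$, FB bases need order $\epsilon^{-2}$ coefficients per filter, while free-field bases need order $\epsilon^{-1}$.

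| Bases | Worst-case error |
|---|---|
| Leading FB bases | $\asymp K^{-1/2}$ |
| Any bases, with coefficients linear in the filter | $\gtrsim K^{-1/2}$ |
| White noise, $s=0$ | $K^{-1/2}$, up to a factor $\sqrt{\log K}$ |
| Colored noise, $0<s<\infty$ | $\asymp K^{-(1+\min(s,1/s))/2}$ |
| Free field, $s=1$ | $\asymp K^{-1}$ |
| Any bases | $\gtrsim K^{-1}$ |

*Table 1. Operator-norm error over filters of unit FB norm (Proposition 3.2, Theorem 3.5). Each random basis is synthesized from $10K^2$ modes.*

The gain carries over to deep networks. Free-field filters are too rough for the stability theorem of Qiu et al., but they satisfy a weaker condition that gives a bound of the same form (Theorem 4.2). We show that this roughness is necessary, and that FB networks cannot close the gap by becoming wider or deeper (Theorem 4.3).

### 1.1 Related works

**Networks with pre-fixed bases.** Besides the FB, PCA and random bases of Qiu et al., Gaussian derivatives were used by Jacobsen et al. (2016). Gavrikov and Keuper (2023) studied learned combinations of frozen random filters, mainly by experiment. The $L^2$ optimality of Laplace eigenfunctions is proved in Aflalo et al. (2015). It yields the rate $K^{-1/2}$ for convolutional layers, and we know of no earlier faster guarantee for this filter class.

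**Widths and random subspaces.** That random subspaces can beat spectral truncation in a uniform norm is the discovery of Kashin (1977), sharpened by Garnaev and Gluskin (1984). For a diagonal model of our problem, in which the responses at different frequencies are free coordinates, the optimal order $K^{-1}$ follows from their estimates. In that model, Theorem A of Hinrichs et al. (2021) gives $K^{-1}\sqrt{\log K}$ for the dual of the case $s=1$. We treat actual filters on the disk, remove the logarithm, and find matching bounds for every $s>0$.

Our upper bound uses standard tools: the inequality of Gordon (1988), Šidák's inequality as used by Gluskin (1989), and a passage from measure to covering familiar in convex geometry (e.g., Vershynin, 2006). Widths with a constraint on the approximant go back to Konovalov (1984); see also DeVore et al. (2026).

**Representation stability.** We follow the scheme of commuting a deformation through one layer at a time (Mallat, 2012; Qiu et al., 2018; Bietti and Mairal, 2019). Only the one-layer estimate is changed.

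## 2. Decomposed Filters with General Bases

### 2.1 Notations

The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on a parameter.

Let $D$ be the unit disk and $\psi_k$ the real FB bases. They vanish on $\partial D$ and satisfy $-\Delta\psi_k=\mu_k\psi_k$ and $\langle\psi_k,\psi_{k'}\rangle=\pi\delta_{kk'}$. Here $1<\mu_1\le\mu_2\le\cdots$, and $\mu_k\asymp k$ by Weyl's law. Let $U_n$ be the span of $\psi_1,\dots,\psi_n$, and $P_n$ the orthogonal projection onto it.

A *filter* is a real function $W=\sum_k a_k\psi_k\in L^2(D)$, extended by zero. With $\hat W(\xi)=\int W(u)e^{-i\xi\cdot u}du$, define
$$
\|W\|_{FB}=\Big(\sum_k\mu_ka_k^2\Big)^{1/2},\qquad
\|W\|_{op}=\sup_\xi|\hat W(\xi)|,\qquad
\|W\|_S=\sup_\xi(1+|\xi|)|\hat W(\xi)|.
$$
The first norm is finite exactly on $H_0^1(D)$, where it equals $\pi^{-1/2}\|\nabla W\|_2$. The second is the norm of convolution with $W$ on $L^2(\mathbb R^2)$.

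A signal with $M$ channels has norm $\|x\|^2=\frac1M\sum_\lambda\int_{\mathbb R^2}|x(u,\lambda)|^2du$. We place no restriction on its support. A CNN with $M_l$ channels and scale $2^{j_l}$ at layer $l$ is given by $x^{(l)}=\sigma(T_lx^{(l-1)}+b^{(l)})$, where
$$
T_lx(u,\lambda)=\sum_{\lambda'}\int_D W^{(l)}_{\lambda',\lambda}(v)\,x(u+2^{j_l}v,\lambda')\,dv .
$$
Thus filters are always rescaled to $D$. For a nonnegative array $t_{\lambda',\lambda}$, put
$$
\mathcal N_l(t)=\max\Big\{\sup_\lambda\sum_{\lambda'}t_{\lambda',\lambda},\ \sup_{\lambda'}\frac{M_{l-1}}{M_l}\sum_\lambda t_{\lambda',\lambda}\Big\}.
$$
Schur's test gives
$$
\|T_l\|\le\mathcal N_l\big(\|W^{(l)}_{\lambda',\lambda}\|_{op}\big). \tag{1}
$$
The stability theory of Qiu et al. assumes that $A_l:=\pi\,\mathcal N_l(\|W^{(l)}_{\lambda',\lambda}\|_{FB})$ is at most $1$.

### 2.2 The error of a set of bases

A *DCFNet on $V$* is a CNN whose filters all lie in $V$, the span of $K$ given filters. We measure the bases by
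$$
E(V)=\sup_{\|W\|_{FB}\le1}\ \min_{W'\in V}\|W-W'\|_{op}.
$$
The inner minimization is a convex problem in $K$ variables.

Up to a factor $2$, $E(V)$ is also the worst-case error of a one-channel ReLU layer. Indeed, suppose $\|\sigma(Tx)-\sigma(T'x+b')\|\le\epsilon\|x\|$ for all $x$. Replacing $x$ by $tx$ and letting $t\to\infty$ removes $b'$, by Fatou's lemma. Applying the result to $\pm x$ gives $\|T-T'\|\le2\epsilon$.

### 2.3 Colored random bases

Let $s\ge0$, let $N\ge10K$, and let $G=(g_{ik})$ be a $K\times N$ standard Gaussian matrix. Define
$$
\phi_i=\sum_{k\le N}\mu_k^{-s/2}g_{ik}\psi_k,\qquad V_{s,N}=\operatorname{span}\{\phi_1,\dots,\phi_K\}.
$$
The resolution $N$ plays the role of the number of pixels in a patch. It does not affect the number of trainable coefficients.

For $s=1$, each $\phi_i$ is a truncated Gaussian free field on $D$. If $\mu_K<\mu_{K+1}$, then $V_{s,N}\to U_K$ almost surely as $s\to\infty$.

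## 3. Analysis of the Approximation Error

We first treat FB bases and bounds valid for all bases, and then the random bases. Proofs are in Appendix A.

### 3.1 FB bases and general lower bounds

The following estimates relate FB expansions to frequency responses.

**Lemma 3.1.** *For all filters $W$ and all $n\ge1$:*

*(a) $\|W\|_S\le C\|W\|_{FB}$ and $\|W-P_nW\|_{op}\le Cn^{-1/2}\|W\|_{FB}$.*

*(b) $\sum_k\mu_k^{-t}|\hat\psi_k(\xi)|^2\le C(1+|\xi|)^{-2t}$ for $0\le t\le1$.*

*(c) $|\hat\psi_k(\xi)|\le C\mu_k^{1/2}|\xi|^{-5/2}$ when $|\xi|^2\ge4\mu_k$.*

*(d) $\|P_nW\|_2\le C\sqrt n\,\|W\|_{op}$. This also holds for vector-valued $W$, with the Euclidean norm on its values.*

*(e) $\|W\|_{FB}\le C\sqrt n\,\|W\|_S$ when $W\in U_n$.*

**Proposition 3.2.**

*(a) $E(U_K)\asymp K^{-1/2}$.*

*(b) Every linear map $\Pi:H_0^1(D)\to L^2(D)$ of rank at most $K$ satisfies $\sup_{\|W\|_{FB}\le1}\|W-\Pi W\|_{op}\ge cK^{-1/2}$.*

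*(c) Every $V$ of dimension at most $K$ satisfies $E(V)\ge c/K$.*

The obstruction in (a) is a Gabor filter whose frequency is a constant multiple of the cutoff. By (b), projection cannot improve on the FB rate, whether the bases are random or come from PCA. Any improvement needs coefficients that depend nonlinearly on the filter.

### 3.2 Random bases

The upper bounds rest on a covering lemma.

**Lemma 3.3.** *Let $Y\subset\mathbb R^N$ be a subspace of codimension at most $K/64$. Let $\mathcal B\subset Y$ be closed, convex and symmetric, with standard Gaussian measure in $Y$ at least $e^{-K/128}$. With probability at least $1-e^{-K/32}$, every $h\in\mathbb R^N$ can be written as*
$$
h=G^{\mathsf T}\alpha+\frac{8|h|}{\sqrt K}\,z,\qquad |\alpha|\le\frac{8|h|}{\sqrt K},\quad z\in\mathcal B .
$$

Write $\|W\|_{(s)}^2=\sum_k\mu_k^sa_k^2$ and
$$
\omega(\xi)^2=\sum_{K/64<k\le N}\mu_k^{-s}|\hat\psi_k(\xi)|^2 .
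$$
Taking for $\mathcal B$ a set of filters with small frequency response gives the following.

**Proposition 3.4.** *With probability at least $1-e^{-K/32}$, every $W\in U_N$ has an approximant $W'=\sum_i\alpha_i\phi_i$ with $|\alpha|\le8K^{-1/2}\|W\|_{(s)}$ and*
$$
|\hat W(\nu)-\hat W'(\nu)|\le C\,\omega(\nu)\sqrt{\frac{\log(e+|\nu|^2/K)}{K}}\ \|W\|_{(s)}
\qquad\text{for all }\nu\in\mathbb Z^2. \tag{2}
$$

This leads to the main result.

**Theorem 3.5.** *Let $s>0$ and $N\ge10K$. With probability at least $1-3e^{-K/32}$,*
$$
E(V_{s,N})\asymp_s K^{-\beta(s)}+N^{-1/2},\qquad \beta(s)=\frac{1+\min(s,1/s)}2 .
$$
*For $s=0$, with the same probability,*
$$
cK^{-1/2}\le E(V_{0,N})\le CK^{-1/2}\sqrt{\log(eN/K)}.
$$

By Proposition 3.2(c), free-field bases with $N\ge10K^2$ are optimal among all bases up to a constant. No other value of $s$ is optimal.

The two branches of $\beta$ have different causes. For $s<1$, building a smooth filter creates too much unwanted response at frequencies near $\sqrt K$. For $s>1$, building a high-frequency Gabor filter needs large coefficients, and these create too much response at lower frequencies.

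For deep networks we also need to control the regularity of the approximants.

**Proposition 3.6.** *Let $10K\le N\le10K^2$. With probability at least $1-2e^{-K/32}$, every $W$ with $\|W\|_{FB}\le1$ has an approximant $W'\in V_{1,N}$ with*
$$
\|W-W'\|_{op}\le CN^{-1/2},\qquad \|W'\|_S\le C,\qquad \|W'\|_{FB}\le C\sqrt{N/K}.
$$

Thus order $\sqrt N$ random mixtures of the first $N$ FB bases have the same worst-case accuracy, up to a constant, as all $N$ of them.

## 4. Deep Networks

### 4.1 Stable approximation by free-field bases

Let $D_\tau x(u,\lambda)=x(u-\tau(u),\lambda)$. We use three assumptions, the first two taken from Qiu et al.

- **(A0)** $|\nabla\tau|_\infty<1/5$.
- **(A1)** $\sigma$ is non-expansive.
- **(A3)** For all $l$, $\|T_l\|\le1$ and $A_l\le A$.

Their condition $A_l\le1$ implies (A3) with $A=1$, by (1) and $\|W\|_{op}\le\pi\|W\|_{FB}$.

The approximants of Proposition 3.6 can have large FB norm. Stability, however, only requires a bound on $S_l:=\mathcal N_l(\|W^{(l)}_{\lambda',\lambda}\|_S)$, which is at most $CA_l$.

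**Lemma 4.1.** *Under (A0),*
$$
\|T_lD_\tau-D_\tau T_l\|\le CS_l|\nabla\tau|_\infty,\qquad
\|(D_\tau-I)T_l\|\le CS_l2^{-j_l}|\tau|_\infty .
$$

Tildes denote quantities of the approximating network.

**Theorem 4.2.** *Let $10K\le N\le10K^2$. With probability at least $1-2e^{-K/32}$, the following holds simultaneously for all CNNs satisfying (A1) and (A3). There is a DCFNet on $V_{1,N}$ with the same channels, scales and nonlinearity, satisfying*
$$
\|\tilde T_l\|\le1,\qquad \tilde S_l\le CA,\qquad \tilde A_l\le CA\sqrt{N/K},
$$
*such that for every input $x$ and every layer $l$,*
$$
\|x^{(l)}[x]-\tilde x^{(l)}[x]\|\le CA\,l\,N^{-1/2}\|x\|. \tag{3}
$$
*Under (A0), its output at the last layer $L$ satisfies*
$$
\|\tilde x^{(L)}[D_\tau x]-\tilde x^{(L)}[x]\|\le CA\big(L|\nabla\tau|_\infty+2^{-j_L}|\tau|_\infty\big)\|x\|. \tag{4}
$$

For $N=10K^2$, the relative error in (3) is $CAl/K$. By Section 2.2 and Proposition 3.2, already at $l=1$ no bases improve this order in $K$, and FB bases give only $K^{-1/2}$.

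### 4.2 Lower bounds at every width and depth

If only the last layer is compared, an approximating network might use extra channels and layers to repair its first layer. The next theorem limits this.

**Theorem 4.3.** *Fix $L\ge1$, scales $j_1,\dots,j_L$, and $\Gamma\ge1$. Consider either of two cases:*

*(a) $\mathcal W=\{W\in V:\|W\|_{FB}\le\Gamma\}$ for any $V$ of dimension at most $K$, and $R=\Gamma\sqrt K$;*

*(b) $\mathcal W=\{W\in U_K:\|W\|_S\le\Gamma\}$, and $R=(\Gamma K)^{2/3}$.*

*There is a one-channel ReLU CNN of depth $L$, satisfying (A3) with $A=3$, with the following property. Let $\tilde T_1$ be a convolution at scale $2^{j_1}$ with any number of output channels and filters in $\mathcal W$. Let $\Phi$ be any non-expansive map. If*
$$
\|x^{(L)}[x]-\Phi(\tilde T_1x)\|\le\epsilon\|x\|\quad\text{for all }x,
$$
*then $\epsilon\ge c/R$.*

Case (a) covers networks with $\tilde A_1\le\Gamma$. For fixed depth, it shows that the trade-off between error and $\tilde A_l$ in Theorem 4.2 is sharp over the whole range of $N$. In particular, FB bases are optimal if the approximating network must itself have bounded FB norm.

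Case (b) compares FB and free-field networks under the same constraints, namely non-expansive layers and bounded $\tilde S_l$. The former have error at least $cK^{-2/3}$ at any size, and the latter achieve $CL/K$.

### 4.3 Spectrally normalized layers

Theorem 4.2 is independent of width because $A_l$ sums filter norms across channels. A weaker normalization changes the answer. For a layer with $M$ input and $M$ output channels, let $\mathbf a$ be the matrix with rows $\lambda$, columns $(\lambda',k)$ and entries $\mu_k^{1/2}(a_{\lambda',\lambda})_k$.

**Proposition 4.4.** *Let $T$ range over layers for which $\mathbf a$ has spectral norm at most $1$, and $T'$ over layers with filters in $V$. Then*
$$
\inf_{\dim V\le K}\ \sup_T\ \min_{T'}\|T-T'\|\asymp\frac{\sqrt{\min(M,K)}}{K}.
$$
*This order is attained by free-field bases when $M\le K$, and by FB bases when $M\ge K$.*

## 5. Conclusion and Discussion

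The best bases for approximating a smooth filter differ from the best bases for approximating its action. Free-field bases square the worst-case error of FB bases, reach the optimal order, and keep deformation stability. FB bases remain optimal when coefficients are obtained by projection, when the approximant must have bounded FB norm, or when a wide layer is only spectrally normalized.

These are worst-case results in the continuum model, with unoptimized constants. They do not predict the ranking of bases in the experiments of Qiu et al., where $K\le14$. They also do not show that end-to-end training finds the coefficients.

Three gaps remain. We have not determined whether the logarithm for white noise is needed. In the setting of Theorem 4.3(b), the exact FB exponent lies between $1/2$ and $2/3$. Finally, when only the last layer is compared, wider networks on other bases might improve on $1/K$.

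## A. Proofs

We use four standard Gaussian facts. Here $g$ is a standard Gaussian vector.

- **(G1)** A 1-Lipschitz function of $g$ exceeds its mean by $t$ or more with probability at most $e^{-t^2/2}$. The same holds below the mean.
- **(G2)** For a nonempty closed subset $\Sigma$ of the unit sphere of $\mathbb R^N$, $\mathbb E\min_{y\in\Sigma}|Gy|\ge\sqrt{2K/\pi}-\mathbb E\max_{y\in\Sigma}\langle g,y\rangle$ (Gordon, 1988).
- **(G3)** Countably many centered jointly Gaussian variables satisfy $\mathbb P(|X_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le t_i)$ (Šidák, 1967).
- **(G4)** For an $n\times K$ standard Gaussian matrix with $n\ge K$, each of the singular value bounds $s_{\min}\ge\sqrt n-\sqrt K-t$ and $s_{\max}\le\sqrt n+\sqrt K+t$ fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

### Proof of Lemma 3.1

(a) Use $|\hat W|\le\sqrt\pi\|W\|_2$, $|\xi||\hat W|\le\sqrt\pi\|\nabla W\|_2$, and $\|W-P_nW\|_2^2\le\pi\mu_{n+1}^{-1}\|W\|_{FB}^2$.

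(b) For $t=0$ this is Bessel's inequality for $e^{i\xi\cdot u}$ on $D$. For $t=1$ it is the dual form of the first bound in (a), applied to the real and imaginary parts of $\hat W(\xi)$. Hölder's inequality gives the intermediate cases.

(c) Let $m$ be the angular frequency of $\psi_k$, so $m<\sqrt{\mu_k}$. Lommel's integral (Watson, §5.11) gives
$$
|\hat\psi_k(\xi)|\le 2\sqrt2\,\pi\,\frac{\sqrt{\mu_k}\,|J_m(|\xi|)|}{\big||\xi|^2-\mu_k\big|}.
$$
Now use $J_m(r)^2\le\frac2\pi(r^2-m^2)^{-1/2}$ for $r>m$ (Watson, §13.74).

(d) Let $\mathcal E$ be an extension operator from $D$ to $\mathbb R^2$ that is bounded on both $L^2$ and $H^2$ (Stein, Chapter VI). Apply Plancherel's identity, and then Cauchy-Schwarz separately on $|\xi|\le r$ and $|\xi|>r$. For $F\in H^2(D)$ this gives
$$
|\langle W,F\rangle|\le C\|W\|_{op}\|\widehat{\mathcal EF}\|_1\le C\|W\|_{op}\big(r\|F\|_2+r^{-1}\|F\|_{H^2(D)}\big). \tag{A.1}
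$$
The same argument applies to vector-valued functions. Take $F=P_nW$ and $r=\sqrt{\mu_n}$. Elliptic regularity gives $\|F\|_{H^2(D)}\le C\|\Delta F\|_2\le C\mu_n\|F\|_2$, and (d) follows.

(e) Apply (A.1) with $\nabla W$ in place of both $W$ and $F$, and $r=\sqrt{\mu_n}$. Here $\|\nabla W\|_{op}\le\|W\|_S$ and $\|\nabla W\|_{H^2(D)}\le C\|\Delta W\|_{H^1(D)}\le C\mu_n\|\nabla W\|_2$. ∎

### Gabor test filters

Fix a nonzero $\chi\in C_c^\infty(D)$ with $\chi\ge0$, and set
$$
f_\xi(u)=\chi(u)\cos(\xi\cdot u),\qquad Q_\xi=\kappa|\xi|^{-1}f_\xi .
$$
Choose $\kappa>0$ so that $\|Q_\xi\|_{FB}\le1/\pi$ for all $|\xi|\ge1$. By the Riemann-Lebesgue lemma there is $R_0\ge1$ such that
$$
\langle Q_\xi,f_\xi\rangle\asymp|\hat Q_\xi(\xi)|\asymp\|Q_\xi\|_{op}\asymp|\xi|^{-1}\qquad\text{for }|\xi|\ge R_0. \tag{A.2}
$$

**Lemma A.1.** *There is an absolute $\delta>0$ such that the following hold for $|\xi|\ge R_0$.*

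*(a) If $|\langle W',f_\xi\rangle|\le\delta\|W'\|_{op}$ for all $W'\in V$, then $E(V)\ge c/|\xi|$.*

*(b) If $|\xi|^2\ge2\mu_k$, then $|\langle\psi_k,f_\xi\rangle|\le C_p|\xi|^{-p}$ for every integer $p\ge1$.*

*(c) $\sum_k\mu_k^{-s}\langle\psi_k,f_\xi\rangle^2\le C_s|\xi|^{-2s}$ for every $s\ge0$.*

*Proof.* (a) Since $\|\hat f_\xi\|_1\le\|\hat\chi\|_1$, every filter satisfies $|\langle W,f_\xi\rangle|\le C\|W\|_{op}$. Hence, for $W'\in V$,
$$
\langle Q_\xi,f_\xi\rangle\le(C+\delta)\|Q_\xi-W'\|_{op}+\delta\|Q_\xi\|_{op}.
$$
For small $\delta$, the claim follows from (A.2).

(b) Let $\mathcal L=(2i\xi\cdot\nabla+\Delta)/(|\xi|^2-\mu_k)$. For $\eta\in C_c^\infty(D)$, testing the eigenvalue equation against $\eta e^{i\xi\cdot u}$ gives
$$
\int\psi_ke^{i\xi\cdot u}\eta=\int\psi_ke^{i\xi\cdot u}\mathcal L\eta .
$$
Iterate $p$ times from $\eta=\chi$, and use $\|\mathcal L^p\chi\|_2\le C_p|\xi|^{-p}$.

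(c) Apply (b) to the $O(|\xi|^2)$ indices with $2\mu_k\le|\xi|^2$, and Bessel's inequality to the others. ∎

### Proof of Proposition 3.2

(a) The upper bound is Lemma 3.1(a). For $W'\in U_K$ and $|\xi|^2\ge\max(2\mu_K,R_0^2)$, Lemmas 3.1(d) and A.1(b) give
$$
|\langle W',f_\xi\rangle|\le\|W'\|_2\|P_Kf_\xi\|_2\le CK|\xi|^{-2}\|W'\|_{op}.
$$
Take $|\xi|$ to be a large constant times $\sqrt K$ and apply Lemma A.1(a).

(b) Choose $L^2$-orthonormal $e_1,\dots,e_K$ in $U_{2K}\cap\ker\Pi$, and put $q=\sum_i|\hat e_i|^2$. Then
$$
\int q=4\pi^2K,\qquad \int|\xi|^2q\le4\pi^2K\mu_{2K}.
$$
At least half the mass of $q$ therefore lies in the disk $|\xi|^2\le2\mu_{2K}$, so $q(\xi)\ge c$ at some point. Using the real or the imaginary parts of the $\hat e_i(\xi)$ as coefficients, we obtain a real $W\in U_{2K}\cap\ker\Pi$ with $\|W\|_2=1$ and $|\hat W(\xi)|\ge c$. Since $\|W\|_{FB}\le C\sqrt K$, normalizing proves (b).

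(c) Choose $W\in U_{K+1}$ orthogonal to $V$ with $\|W\|_2=1$. For $W'\in V$, Lemma 3.1(d) gives
$$
1=\langle W-W',W\rangle\le\|P_{K+1}(W-W')\|_2\le C\sqrt K\|W-W'\|_{op}.
$$
Again $\|W\|_{FB}\le C\sqrt K$, and (c) follows. ∎

### Proof of Lemma 3.3

Let $g_Y$ be the projection of $g$ onto $Y$, and $d=\mathbb E\operatorname{dist}(g_Y,\mathcal B)$. By (G1), $e^{-K/128}\le\mathbb P(g_Y\in\mathcal B)\le e^{-d^2/2}$, so $d\le\sqrt K/8$. Also $\mathbb E|g-g_Y|\le\sqrt K/8$. Hence $\mathbb E\operatorname{dist}(g,\mathcal B)\le\sqrt K/4$.

Let $h_{\mathcal B}(y)=\sup_{z\in\mathcal B}\langle z,y\rangle$ and
$$
\Sigma=\{y:|y|=1,\ h_{\mathcal B}(y)\le\sqrt K/8\}.
$$
On $\Sigma$ we have $\langle g,y\rangle\le\operatorname{dist}(g,\mathcal B)+\sqrt K/8$. If $\Sigma$ is nonempty, (G2) and (G1) show that with probability at least $1-e^{-K/32}$,
$$
\min_{y\in\Sigma}|Gy|\ge\Big(\sqrt{2/\pi}-\frac38-\frac14\Big)\sqrt K\ge\frac{\sqrt K}8 .
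$$
On this event, or always if $\Sigma$ is empty, every unit vector $y$ satisfies
$$
h_{\mathcal B}(y)+|Gy|\ge\sqrt K/8 .
$$
The left side is the support function of the closed convex set $\mathcal B+\{G^{\mathsf T}\alpha:|\alpha|\le1\}$. This set therefore contains the ball of radius $\sqrt K/8$, and rescaling proves the lemma. ∎

### Proof of Proposition 3.4

Identify $z\in\mathbb R^N$ with the filter $Z=\sum_{k\le N}\mu_k^{-s/2}z_k\psi_k$. Then $|z|=\|Z\|_{(s)}$, and $G^{\mathsf T}\alpha$ corresponds to $\sum_i\alpha_i\phi_i$.

Let $Y=\{z:z_k=0\text{ for }k\le K/64\}$. For $p\ge2$, put $t_\nu^2=2p\log(e+|\nu|^2/K)$ and
$$
\mathcal B=\big\{z\in Y:\ |\operatorname{Re}\hat Z(\nu)|,\ |\operatorname{Im}\hat Z(\nu)|\le t_\nu\,\omega(\nu)\ \text{ for all }\nu\in\mathbb Z^2\big\}.
$$
For standard Gaussian $z\in Y$, each constrained variable has variance at most $\omega(\nu)^2$. Its constraint thus fails with probability at most
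$$
q_\nu=e^{-t_\nu^2/2}=(e+|\nu|^2/K)^{-p}\le\tfrac12 .
$$
By (G3), $\mathcal B$ has measure at least $\prod_\nu(1-q_\nu)^2\ge\exp(-4\sum_\nu q_\nu)$. Moreover,
$$
\sum_\nu q_\nu\le e^{2-p}\sum_\nu(1+|\nu|^2/K)^{-2}\le Ce^{-p}K .
$$
For a large absolute $p$, the measure is at least $e^{-K/128}$. Lemma 3.3 now gives the claim. ∎

### Proof of Theorem 3.5

*From the lattice to all frequencies.* Fix $\eta\in C_c^\infty((-\pi,\pi)^2)$ equal to $1$ on $D$. Expanding a filter $Z$ in a Fourier series on this square and multiplying by $\eta$ gives $\hat Z(\xi)=(2\pi)^{-2}\sum_\nu\hat Z(\nu)\hat\eta(\xi-\nu)$. Since $\hat\eta$ decays rapidly,
$$
\|Z\|_{op}\le C\sup_\nu|\hat Z(\nu)|,\qquad \|Z\|_S\le C\sup_\nu(1+|\nu|)|\hat Z(\nu)|. \tag{A.3}
$$

*Upper bounds.* Work on the event of Proposition 3.4. For $s>0$, use Lemma 3.1(b) with $t=0$ and with $t=\min(s,1)$. Since $\mu_k\ge cK$ for $k>K/64$,
$$
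\omega(\xi)^2\le C_sK^{-s}\min\big\{1,(K/|\xi|^2)^{\min(s,1)}\big\}.
$$
This decay absorbs the logarithm in (2). By (A.3), every $F\in U_N$ is within
$$
C_sK^{-(1+s)/2}\|F\|_{(s)} \tag{A.4}
$$
of $V_{s,N}$ in operator norm. Now let $\|W\|_{FB}\le1$.

- If $0<s\le1$, take $F=P_NW$. Then $\|F\|_{(s)}\le1$ and $\|W-F\|_{op}\le CN^{-1/2}$.
- If $s>1$, take $F=P_nW$ with $n=\min(N,\lceil K^{1+1/s}\rceil)$. Then $\|F\|_{(s)}\le C_sn^{(s-1)/2}$, so the total error is at most
$$
C_sK^{-(1+s)/2}n^{(s-1)/2}+Cn^{-1/2}\le C_s\big(K^{-(1+1/s)/2}+N^{-1/2}\big).
$$
- If $s=0$, Lemma 3.1(b) gives $\omega(\xi)^2\le C\min(1,N/|\xi|^2)$. Apply (2) and (A.3) to $P_NW$ to obtain the stated bound.

*Lower bounds.* Since $V_{s,N}\subset U_N$, Proposition 3.2(a) gives $E(V_{s,N})\ge cN^{-1/2}$.

Let $G_0$ consist of columns $2,\dots,9K+1$ of $G$. By (G4), except with probability $e^{-K/2}$, we have $|G_0^{\mathsf T}\alpha|\ge\sqrt K|\alpha|$ for all $\alpha$. For $W'=\sum_i\alpha_i\phi_i$ and any $t\in\mathbb R$, this implies
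$$
\|P_{9K+1}(W'-t\psi_1)\|_2\ge\mu_{9K+1}^{-s/2}\sqrt K|\alpha| .
$$
Lemma 3.1(d) then gives
$$
|\alpha|\le C_sK^{s/2}\|W'-t\psi_1\|_{op}. \tag{A.5}
$$
By (G1), for any one fixed $y\in\mathbb R^N$, except with probability $e^{-K/2}$,
$$
|Gy|\le2\sqrt K|y|. \tag{A.6}
$$

Suppose $0\le s\le1$. Let $W=\mu_1^{-1/2}\psi_1$ and $\epsilon=\|W-W'\|_{op}$, and take $y$ to be the first coordinate vector. The first FB coefficient of $W-W'$ is at most $C\epsilon$ in absolute value, by Lemma 3.1(d). Thus (A.6) and (A.5) give
$$
\mu_1^{-1/2}\le C\epsilon+2\sqrt K|\alpha|\le CK^{(1+s)/2}\epsilon .
$$
This is the required bound, including for $s=0$.

Suppose $s>1$. Fix $\xi$ with $|\xi|=\Lambda K^{(1+1/s)/2}$, where $\Lambda\ge R_0$, and take $y_k=\mu_k^{-s/2}\langle\psi_k,f_\xi\rangle$. By (A.5) with $t=0$, (A.6) and Lemma A.1(c),
$$
|\langle W',f_\xi\rangle|=|\alpha\cdot Gy|\le C_sK^{(1+s)/2}|\xi|^{-s}\|W'\|_{op}=C_s\Lambda^{-s}\|W'\|_{op}.
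$$
For $\Lambda$ large, depending only on $s$, Lemma A.1(a) gives $E(V_{s,N})\ge c/|\xi|$.

In each case the three exceptional events have total probability at most $3e^{-K/32}$. ∎

### Proof of Proposition 3.6

Apply Proposition 3.4 with $s=1$ to $P_NW$. The first bound follows from (A.4), Lemma 3.1(a) and $N\le10K^2$.

For the second, Lemma 3.1(b) gives $(1+|\nu|)^2\omega(\nu)^2\le C$ for all $\nu$. When $|\nu|^2\ge4\mu_N$, Lemma 3.1(c) improves this to $CN|\nu|^{-3}\le C|\nu|^{-1}$. Hence (2) and (A.3) give
$$
\|P_NW-W'\|_S\le C\sqrt{\log(eN)/K}\le C .
$$
Also $\|P_NW\|_S\le C$ by Lemma 3.1(a).

For the third, (G4) gives $\|G\|\le3\sqrt N$ except with probability $e^{-K/2}$. Then $\|W'\|_{FB}=|G^{\mathsf T}\alpha|\le24\sqrt{N/K}$. ∎

### Proof of Lemma 4.1

Rescale so that $j_l=0$, and write $T=T_l$, $S=S_l$ and $\varepsilon=|\nabla\tau|_\infty$. Schur's test bounds each of $T$, $T^*$, $\partial_iT$ and $\partial_iT^*$ by $S$.

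First let $\tau$ be any bounded $\varepsilon$-Lipschitz field, and $\rho(u)=u-\tau(u)$. For $0\le t\le1$, the map $u\mapsto u-t\tau(u)$ is a bi-Lipschitz bijection with Jacobian in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$. Integrating in $t$ gives
$$
\|D_\tau y-y\|\le C|\tau|_\infty\|\nabla y\|,
$$
which proves the second claim.

The adjoint is $D_\tau^*y=J\cdot(y\circ\rho^{-1})$, where $|J-1|\le C\varepsilon$. Since $y\circ\rho^{-1}-y=(y-D_\tau y)\circ\rho^{-1}$, we get $\|D_\tau^*y-y\|\le C(\varepsilon\|y\|+|\tau|_\infty\|\nabla y\|)$. Therefore
$$
\|[T,D_\tau]\|\le\|(D_\tau^*-I)T^*\|+\|(D_\tau-I)T\|\le CS(\varepsilon+|\tau|_\infty). \tag{A.7}
$$

Now let $\tau$ satisfy (A0). We remove $|\tau|_\infty$ by localization. For $z\in\mathbb Z^2$, let $\pi_z$ be the nearest-point projection onto the closed disk $B(z,2)$, and set
$$
\tau_z=\tau\circ\pi_z-\tau(z),\qquad x_z=x\,\mathbf 1_{B(\rho(z),3)} .
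$$
Then $\tau_z$ is $\varepsilon$-Lipschitz and $|\tau_z|_\infty\le2\varepsilon$. The filters are supported in $D$, and $T$ commutes with the translation $D_{\tau(z)}$. So on the unit square centered at $z$,
$$
[T,D_\tau]x=[T,D_{\tau_z}]D_{\tau(z)}x_z .
$$
By (A.7), the right side has norm at most $CS\varepsilon\|x_z\|$. The points $\rho(z)$ are $4/5$-separated, so $\sum_z\|x_z\|^2\le C\|x\|^2$. Summing the squared bounds proves the first claim. ∎

### Proof of Theorem 4.2

On the event of Proposition 3.6, replace each filter by its approximant, scaled by the FB norm of the filter. By (1), the new layer $T_l'$ satisfies $\|T_l-T_l'\|\le\eta:=CAN^{-1/2}$.

Put $\tilde T_l=T_l'/(1+\eta)$. Then $\|\tilde T_l\|\le1$ and $\|T_l-\tilde T_l\|\le2\eta$. The bounds on $\tilde S_l$ and $\tilde A_l$ follow filter by filter.

Let $x_0^{(l)}$ be the spatially constant output of the CNN on the zero input. By non-expansiveness, $\|x^{(l)}-x_0^{(l)}\|\le\|x\|$. Choose the biases
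$$
\tilde b^{(l)}=b^{(l)}+(T_l-\tilde T_l)x_0^{(l-1)} .
$$
The arguments of $\sigma$ in the two networks then differ by
$$
(T_l-\tilde T_l)\big(x^{(l-1)}-x_0^{(l-1)}\big)+\tilde T_l\big(x^{(l-1)}-\tilde x^{(l-1)}\big).
$$
Each layer thus adds at most $2\eta\|x\|$ to the error, which proves (3).

For (4), note that the DCFNet has the same zero-input outputs, so $\|\tilde x^{(l)}-x_0^{(l)}\|\le\|x\|$. The operator $D_\tau$ commutes with $\sigma(\cdot+\tilde b^{(l)})$, and $[\tilde T_l,D_\tau]$ annihilates constants. By Lemma 4.1, the quantities $d_l=\|\tilde x^{(l)}[D_\tau x]-D_\tau\tilde x^{(l)}[x]\|$ satisfy
$$
d_0=0,\qquad d_l\le d_{l-1}+CA|\nabla\tau|_\infty\|x\| .
$$
The second bound of that lemma gives $\|(D_\tau-I)\tilde x^{(L)}[x]\|\le CA2^{-j_L}|\tau|_\infty\|x\|$. Adding this to the bound on $d_L$ proves (4). ∎

### Proof of Theorem 4.3

Rescale so that $j_1=0$. We claim that for each $\theta>0$ there is $\xi$ with
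$$
R_0\le|\xi|\le C_\theta R,\qquad |\hat W(\xi)|\le\theta/|\xi|\quad\text{for all }W\in\mathcal W. \tag{A.8}
$$

In case (a), let $e_i$ be an FB-orthonormal basis of $V\cap H_0^1(D)$. Then $\int|\xi|^2\sum_i|\hat e_i|^2\le CK$. Every annulus $r\le|\xi|\le2r$ therefore contains a point where $|\xi|^2\sum_i|\hat e_i(\xi)|^2\le CK/r^2$. At this point $|\xi||\hat W(\xi)|\le C\Gamma\sqrt K/r$ on $\mathcal W$. Take $r$ to be a large multiple of $R$.

In case (b), parts (c) and (e) of Lemma 3.1 give, for $|\xi|^2\ge4\mu_K$,
$$
|\xi||\hat W(\xi)|\le C\sqrt K\,|\xi|^{-3/2}\|W\|_{FB}\le C\Gamma K|\xi|^{-3/2}.
$$
Take $|\xi|$ to be a large multiple of $R$. This proves (A.8).

The target CNN has zero biases, first filter $Q_\xi$, and all later filters equal to $\frac2\pi(1-|u|^2)$ on $D$. The latter is nonnegative, has integral $1$, and gives $A_l=\sqrt8$. So (A3) holds with $A=3$.

Use the inputs $x_r(u)=\cos(\xi\cdot u)\mathbf 1_{|u|\le r}$ with $r\to\infty$, so that $\|x_r\|\sim r\sqrt{\pi/2}$. Filtering $x_r$ by $W$ gives a sinusoid of amplitude $|\hat W(\xi)|$ on $|u|\le r-1$. The result is bounded by $\|W\|_1$ everywhere and vanishes for $|u|>r+1$.

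The positive part of a unit sinusoid has mean $1/\pi$, so $\int x^{(1)}[x_r]\sim|\hat Q_\xi(\xi)|r^2$. The later layers preserve this integral and enlarge the radius of the support by a fixed amount. Cauchy-Schwarz and (A.2) give
$$
\liminf_{r\to\infty}\frac{\|x^{(L)}[x_r]\|}{\|x_r\|}\ge\frac{\sqrt2}\pi|\hat Q_\xi(\xi)|\ge\frac{c_0}{|\xi|},
$$
with $c_0$ absolute.

The hypothesis at $x=0$ forces $\Phi(0)=0$. Since the signal norm averages over channels, (A.8) gives
$$
\limsup_{r\to\infty}\frac{\|\Phi(\tilde T_1x_r)\|}{\|x_r\|}\le\limsup_{r\to\infty}\frac{\|\tilde T_1x_r\|}{\|x_r\|}\le\frac\theta{|\xi|}.
$$
With $\theta=c_0/2$, we conclude that $\epsilon\ge c_0/(2|\xi|)\ge c/R$. ∎

### Proof of Proposition 4.4

The norm of a layer is the supremum over $\xi$ of the spectral norm of its matrix of frequency responses.

The matrix $\mathbf a$ has $M$ rows, so $\sum_{\lambda',\lambda}\|W_{\lambda',\lambda}\|_{FB}^2\le M$. Approximate each filter separately and bound the spectral norm by the Frobenius norm. The error is at most $\sqrt M\,E(V)$. For $V=V_{1,10K^2}$ this is at most $C\sqrt M/K$ on the event of Proposition 3.4, which has positive probability.

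For $V=U_K$, the discarded part has frequency response $\mathbf a(I_M\otimes w)$, where $w_k=\mu_k^{-1/2}\hat\psi_k(\xi)\mathbf 1_{k>K}$. Lemma 3.1(b) gives $|w|\le CK^{-1/2}$, which is the other upper bound.

For the lower bound, let $d=\min(M,K)$ and choose $L^2$-orthonormal $e_1,\dots,e_d\in U_{2K}$ orthogonal to $V$. Set $W_{1,\lambda}=\mu_{2K}^{-1/2}e_\lambda$ for $\lambda\le d$, and set all other filters to zero. Then $\mathbf a$ has spectral norm at most $1$.

For any approximating layer, let $Z=(W_{1,\lambda}-W'_{1,\lambda})_{\lambda\le d}$. Since $\langle Z_\lambda,e_\lambda\rangle=\mu_{2K}^{-1/2}$, the vector form of Lemma 3.1(d) gives
$$
\sqrt{d/\mu_{2K}}\le\|P_{2K}Z\|_2\le C\sqrt K\,\|Z\|_{op}\le C\sqrt K\,\|T-T'\| .
$$
Hence $\|T-T'\|\ge c\sqrt d/K$. ∎
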